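# Sharp Rates and Sample Complexity of Strongly Monotone Multistage Stochastic Variational Inequalities under Heavy Tails

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many conditional samples are needed to solve a $T$-stage stochastic variational inequality that is strongly monotone with a constant modulus. First, assuming only a finite $p$-th moment of the noise at a solution, with $p>1$, we prove dimension-free tail bounds for sample average approximation (SAA) whose polynomial terms cannot be improved. These sharpen the rate obtained by Jiang and Sun for $T=3$ and $p\ge2$ under compactness, Lipschitz and uniformity conditions. Next, for $1<p\le2$ and $q=p/(p-1)$, we determine the minimax sample complexity under our hypotheses. For fixed $T$, finding the first-stage solution to accuracy $\epsilon$ with confidence $1-\delta$ takes on the order of $\epsilon^{-\alpha_T}\ln(1/\delta)$ samples, where $\alpha_T=q\sum_{j=0}^{T-2}(q/2)^j$. A median of SAA solutions attains this order, and for $p<2$ the complexity is doubly exponential in $T$. Finally, for mappings dominated by functions with uniformly bounded conditional moments, we determine the complexity at fixed horizon and confidence in terms of the Lipschitz modulus, up to constants if $p<2$ and up to logarithms if $p\ge2$.

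**Keywords:** Multistage stochastic variational inequality; Sample average approximation; Heavy tails; Minimax sample complexity

**MSC 2020:** 90C33; 90C15; 90C60

## 1 Introduction

Multistage stochastic variational inequalities (MSVIs) were introduced by Rockafellar and Wets [1] to describe optimality and equilibrium when decisions alternate with observations. With finitely many scenarios, monotone MSVIs can be solved by progressive hedging [2]. A general distribution must be sampled first, and the usual device is sample average approximation (SAA) with conditional sampling. Its convergence was studied for two-stage problems in [3] and for multistage complementarity problems in [4].

The work closest to ours is that of Jiang and Sun [5]. They consider a strongly monotone three-stage problem and a tree with $N_1$ second-stage nodes, each having $N_2$ children. For $p\ge2$, their Theorem 4.1 bounds the error of the first-stage SAA solution $\tilde x_1$ by

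$$\mathrm{Prob}\{\|\tilde x_1-x_1^*\|\ge\epsilon\}\le C\left(\frac1{N_1^{p/2}\epsilon^p}+\frac1{N_1^{p/2}}+\frac{N_1}{N_2^{p/2}\epsilon^p}\right).\tag{1}$$

The hypotheses include compactness, Lipschitz continuity, $p$-th moments of the mappings and their moduli, and a bound that is uniform over second-stage histories [5, Assumptions 5–7]. At fixed confidence, (1) calls for on the order of $\epsilon^{-4-4/p}$ scenarios.

Several other lines of work are relevant. For multistage stochastic programs, upper and lower bounds for SAA appear in [6, 7], and heavy tails are treated in [8]. Stochastic approximation methods were developed for such programs in [9], for MSVIs in [10], and for policies computed online in [11]. For single-stage problems, SAA bounds free of metric entropy are given in [12], and variational inequalities with infinite variance are treated in [13]. Multilevel Monte Carlo [14, 15] has been applied to repeatedly nested expectations [16, 17]. In particular, Şen, Hu and Kuhn [17] obtain cost $\epsilon^{-2}$ up to logarithms for Lipschitz integrands with finite variance. Multilevel methods without second moments are studied in other settings in [18, 19].

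Three questions remain. Is the rate (1) the true one, and which hypotheses does SAA need? What happens when the variance is infinite? Can another sampling method do better? We are not aware of published lower bounds for MSVIs that apply to all adaptive methods. Our contributions are as follows, where $q=\max\{2,p/(p-1)\}$.

- **The sharp rate of SAA.** Theorem 3.1 covers every $T\ge2$ and $p>1$. It assumes only strong monotonicity with a constant modulus and an unconditional $p$-th moment at a solution. For $T=3$ and $p\ge2$, once $N_2$ is at least of order $\epsilon^{-2}$, it divides the last term of (1) by $N_1^{p/2}$ and replaces the others by a Gaussian term plus $N_1^{1-p}\epsilon^{-p}$. Every polynomial term is attained (Proposition 3.1). A random modulus, as allowed in [5], is treated in Corollary 3.1 under a weighted moment condition.

- **The minimax complexity.** Under the same two hypotheses and for $1<p\le2$, Theorem 4.1 gives matching bounds in accuracy and confidence over all adaptive algorithms. For $p<2$ and any sufficiently small fixed accuracy, the complexity is doubly exponential in $T$, even with scalar decisions.

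- **The effect of uniform bounds.** Suppose the mappings are dominated by functions with uniformly bounded conditional $p$-th moments, and let $\kappa$ be the ratio of the Lipschitz modulus to the monotonicity modulus. For fixed $T$ and confidence, Theorem 4.2 shows that the complexity has order $\epsilon^{-q}\min\{\kappa,1/\epsilon\}^{2(T-2)}$, up to logarithms when $p\ge2$. For $T=3$, $p\ge2$ and fixed finite $\kappa$, this is $O(\epsilon^{-2}\ln^2(1/\epsilon))$.

Section 2 describes the model, the tools and a family of test problems. Section 3 analyses SAA, Section 4 contains the complexity theorems, and Section 5 concludes.

## 2 Model and Test Problems

**Notations.** Norms are Euclidean, $a_+=\max\{a,0\}$, and $\|Y\|_r=(\mathbb E\|Y\|^r)^{1/r}$. For a closed convex set $\mathcal C$, the normal cone is $\mathcal N_{\mathcal C}$ and the projection is $\mathrm{Proj}_{\mathcal C}$.

### 2.1 Preliminaries

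Let $T\ge2$, and let $\xi_1,\dots,\xi_T$ be a process with $\xi_1$ deterministic and histories $\xi_{[t]}=(\xi_1,\dots,\xi_t)$. Its law is specified by Borel transition kernels, and $\mathbb E_t$ denotes expectation given $\xi_{[t]}$. The MSVI asks for Borel decisions $x_t=x_t(\xi_{[t]})\in\mathbb R^{n_t}$ such that, almost surely,

$$\begin{cases}0\in\mathbb E_t[\Phi_t(x_{t-1},x_t,x_{t+1},\xi_{[t+1]})]+\mathcal N_{\mathcal C_t(\xi_{[t]})}(x_t),&t=1,\dots,T-1,\\ 0\in\Phi_T(x_{T-1},x_T,\xi_{[T]})+\mathcal N_{\mathcal C_T(\xi_{[T]})}(x_T).\end{cases}\tag{2}$$

The argument $x_0$ is absent. Each $\Phi_t$ is Borel and continuous in the decisions, and each $\mathcal C_t$ is measurable with nonempty closed convex values. This is the model of [5], since $\xi_{t+1}$ may record the past. We write $\Phi_t(x)$ when the history is clear.

**Assumption 1.** There is $\mu>0$ such that, for every $\xi_{[T]}$ and all $x,u\in\prod_t\mathcal C_t(\xi_{[t]})$,

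$$\sum_{t=1}^T\langle\Phi_t(x)-\Phi_t(u),x_t-u_t\rangle\ge\mu\sum_{t=1}^T\|x_t-u_t\|^2.$$

**Assumption 2.** For some $p>1$ and $\sigma>0$, problem (2) has a solution $x^*$ whose noise $\zeta_{t+1}=\Phi_t(x^*)-\mathbb E_t\Phi_t(x^*)$ satisfies $\|\zeta_{t+1}\|_p\le\sigma$ for $t=1,\dots,T-1$.

For an accuracy $\epsilon>0$, put

$$S=\frac{\sigma}{\mu\epsilon},\qquad q=\max\Big\{2,\frac p{p-1}\Big\}.$$

Multiplying decisions by $\mu/\sigma$ and mappings by $1/\sigma$ reduces any problem to $\mu=\sigma=1$ and $\epsilon=1/S$.

We use the following known inequalities.

**Lemma 2.1.** *Let $Y_1,\dots,Y_N$ be martingale differences in a Euclidean space.*

*(i) If $1<r\le2$, then $\mathbb E\|\sum_iY_i\|^r\le2\sum_i\mathbb E\|Y_i\|^r$.*

*(ii) If $r\ge2$, then $\|\sum_iY_i\|_r^2\le(r-1)\sum_i\|Y_i\|_r^2$.*

*(iii) If $r>2$ and the $Y_i$ are i.i.d. with $\|Y_i\|_r\le a$, then their average satisfies, for $y>0$,*

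$$\mathrm{Prob}\{\|\bar Y\|\ge y\}\le4e^{-Ny^2/(12a^2)}+C_rN^{1-r}(a/y)^r,$$

*where $C_r$ depends only on $r$.*

*Proof.* The scalar cases of (i) and (ii) are in [20] and [21]. The vector cases follow by applying them to $\langle Y_i,g\rangle$, where $g$ is an independent standard Gaussian vector. For (iii), the Fuk–Nagaev inequality of Einmahl and Li [22] gives

$$\mathrm{Prob}\Big\{\Big\|\sum_iY_i\Big\|\ge2\,\mathbb E\Big\|\sum_iY_i\Big\|+s\Big\}\le e^{-s^2/(3Na^2)}+C'_rNa^rs^{-r}.$$

Here $\mathbb E\|\sum_iY_i\|\le a\sqrt N$. If $Ny^2\ge16a^2$, take $s=Ny/2$. Otherwise the claimed bound exceeds one. ■

### 2.2 A Family of Test Problems

Fix $t\le T-1$, numbers $K_1,\dots,K_{t-1}>0$, and a real function $\omega$ of $\xi_{[t+1]}$. Take scalar decisions with $\mathcal C_s=\mathbb R_+$, and let $(\Phi_1,\dots,\Phi_T)$ be the gradient of

$$\frac12\sum_{s=1}^Tx_s^2+\frac12\sum_{s=1}^{t-1}(x_{s+1}-K_sx_s)_+^2-\omega x_t.$$

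Explicitly,

$$\Phi_s=x_s+\mathbf 1_{\{2\le s\le t\}}(x_s-K_{s-1}x_{s-1})_+-\mathbf 1_{\{s<t\}}K_s(x_{s+1}-K_sx_s)_+-\mathbf 1_{\{s=t\}}\omega.\tag{3}$$

Assumption 1 holds with $\mu=1$ by strong convexity. The coupling is one-sided: a child with a large decision pulls its parent upward, while a child with decision zero exerts no force. One rare branch can therefore determine the first-stage solution.

## 3 Monotonicity and the Rate of SAA

Fix positive integers $N_1,\dots,N_{T-1}$ and put $M_t=N_1\cdots N_{t-1}$, with $M_1=1$. Conditional sampling produces a tree whose set $V_t$ of stage-$t$ nodes has $M_t$ elements. Each $v\in V_t$ carries a history $\xi^v$. For $t<T$, its $N_t$ children $c\in\mathrm{ch}(v)$ are drawn independently from the conditional law at $\xi^v$. Write $v^-$ for the parent of $v$.

The SAA problem has one variable at each node:

$$0\in\Psi_v(x)+\mathcal N_{\mathcal C_t(\xi^v)}(x_v),\qquad v\in V_t,\quad t=1,\dots,T,\tag{4}$$

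where

$$\Psi_v(x)=\frac1{N_t}\sum_{c\in\mathrm{ch}(v)}\Phi_t(x_{v^-},x_v,x_c,\xi^c)\quad(t<T),\qquad\Psi_v(x)=\Phi_T(x_{v^-},x_v,\xi^v)\quad(t=T).$$

Averaging Assumption 1 over the leaves gives

$$\sum_{t=1}^T\frac1{M_t}\sum_{v\in V_t}\langle\Psi_v(x)-\Psi_v(u),x_v-u_v\rangle\ge\mu\sum_{t=1}^T\frac1{M_t}\sum_{v\in V_t}\|x_v-u_v\|^2.\tag{5}$$

Thus (4) has a unique solution $\tilde x$ [23, Theorem 2.3.3], whose root component we call $\tilde x_1$. For $v\in V_t$, define $x_v^*=x_t^*(\xi^v)$ and

$$r_v=\frac1{N_t}\sum_{c\in\mathrm{ch}(v)}\zeta_{t+1}(\xi^c),$$

with $r_v=0$ at the leaves. Set

$$\mathcal E^2=\sum_{t=1}^T\frac1{M_t}\sum_{v\in V_t}\|\tilde x_v-x_v^*\|^2,\qquad R^2=\sum_{t=1}^{T-1}\frac1{M_t}\sum_{v\in V_t}\|r_v\|^2.$$

The quantity $\mathcal E$ measures the error at all stages, and $\|\tilde x_1-x_1^*\|\le\mathcal E$. The next lemma applies the usual perturbation argument for strongly monotone problems to the whole tree at once, which makes uniform laws of large numbers unnecessary.

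**Lemma 3.1.** *Under Assumptions 1 and 2, $\mu\mathcal E\le R$ almost surely.*

*Proof.* Let $\Delta_v=\tilde x_v-x_v^*$. By (4), $\langle\Psi_v(\tilde x),\Delta_v\rangle\le0$. The vector $\Psi_v(x^*)-r_v$ is the mapping of (2) evaluated at $x^*$ and $\xi^v$, so $\langle\Psi_v(x^*)-r_v,\Delta_v\rangle\ge0$ almost surely. Hence (5) and the Cauchy–Schwarz inequality give

$$\mu\mathcal E^2\le-\sum_t\frac1{M_t}\sum_{v\in V_t}\langle r_v,\Delta_v\rangle\le R\mathcal E.\qquad■$$

**Theorem 3.1.** *Let Assumptions 1 and 2 hold.*

*(i) If $1<p\le2$, then*

$$\mathrm{Prob}\{\mathcal E\ge\epsilon\}\le2S^p\sum_{t=1}^{T-1}N_t^{1-p}M_t^{1-p/2}.$$

*(ii) If $p>2$ and $H=\sum_{t=2}^{T-1}1/N_t$ satisfies $4pS^2H\le1$, then*

$$\mathrm{Prob}\{\mathcal E\ge\epsilon\}\le4e^{-N_1/(24S^2)}+C_pS^p\big(N_1^{1-p}+N_1^{1-p/2}H^{p/2}\big),$$

*where $C_p$ depends only on $p$.*

*Proof.* By Lemma 3.1, it suffices to bound $\mathrm{Prob}\{R\ge\mu\epsilon\}$.

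Part (i): Consider vectors with one block for each non-leaf node. For a child $c$ of $v\in V_t$, let $Y_c$ have $\zeta_{t+1}(\xi^c)/(N_t\sqrt{M_t})$ in block $v$ and zeros elsewhere. Then $R=\|\sum_cY_c\|$. Listed stage by stage, the $Y_c$ are martingale differences. Lemma 2.1(i) gives

$$\mathbb ER^p\le2\sum_{t=1}^{T-1}M_tN_t\frac{\sigma^p}{N_t^pM_t^{p/2}},$$

and Markov's inequality proves (i).

Part (ii): Let $o$ be the root and write $R^2=\|r_o\|^2+\bar U$, where $\bar U=N_1^{-1}\sum_iU_i$. Here $U_i$ is the sum, over $t=2,\dots,T-1$, of the average of $\|r_v\|^2$ over the stage-$t$ nodes in the $i$-th subtree of the root. The $U_i$ are i.i.d. Lemma 2.1(ii) and Minkowski's inequality give $\mathbb EU_1\le\sigma^2H$ and $\|U_1\|_{p/2}\le(p-1)\sigma^2H$.

Put $a=p\sigma^2H$ and $y=\mu^2\epsilon^2/4$. Then $\|U_1-\mathbb EU_1\|_{p/2}\le a$ and $\mathbb EU_1\le a\le y$, so

$$\mathrm{Prob}\{R\ge\mu\epsilon\}\le\mathrm{Prob}\{\|r_o\|\ge\mu\epsilon/\sqrt2\}+\mathrm{Prob}\{\bar U-\mathbb EU_1\ge y\}.$$

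By Lemma 2.1(iii), the first probability is at most $4e^{-N_1/(24S^2)}+C_pS^pN_1^{1-p}$.

The second probability vanishes if $T=2$. Otherwise, with $r=p/2$, it is at most a constant times $N_1^{1-r}(a/y)^r$. For $r\le2$ this follows from Lemma 2.1(i). For $r>2$ it follows from Lemma 2.1(iii), because $e^{-z/12}\le C_rz^{1-r}$ and, for $z=N_1(y/a)^2$,

$$z^{1-r}=N_1^{1-r}(a/y)^{2r-2}\le N_1^{1-r}(a/y)^r.$$

Since $a/y=4pS^2H$, this proves (ii). ■

**Remark 3.1.** For $T=3$ and $p\ge2$, the polynomial terms are $\epsilon^{-p}N_1^{1-p}$ and $\epsilon^{-p}N_1^{1-p/2}N_2^{-p/2}$, to be compared with (1). The bounds can be made arbitrarily small by choosing the $N_t$ successively. Hence all solutions satisfying Assumption 2 have the same first-stage component.

In [5, Assumption 4] the modulus is a positive random variable, which may always be truncated at one. That case is covered as follows.

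**Corollary 3.1.** *Let Assumption 1 hold with a Borel function $\eta(\xi_{[T]})\in(0,1]$ in place of $\mu$, and put $\eta_t=\mathbb E_t\eta$. Suppose a solution satisfies $\|\zeta_{t+1}/\sqrt{\eta_t}\|_p\le\sigma$ for all $t<T$. Then the bounds of Theorem 3.1 hold for $\mathrm{Prob}\{\|\tilde x_1-x_1^*\|\ge\epsilon\}$, with $S=2^{T-1}\sigma/(\sqrt{\eta_1}\,\epsilon)$ and the additional term $\sum_{t<T}M_t\,\mathbb E e^{-N_t\eta_t/8}$.*

*Proof.* By Chernoff's bound, outside an event whose probability is at most the additional term, the average of $\eta_{t+1}$ over the children of every $v\in V_t$ is at least $\eta_t(\xi^v)/2$. The average of $\eta$ over the leaves below $v$ is then at least $2^{1-T}\eta_t(\xi^v)$. Thus (5) holds with this number as the modulus at $v$.

The proof of Lemma 3.1, with a weighted Cauchy–Schwarz inequality, now gives $2^{1-T}\sqrt{\eta_1}\|\tilde x_1-x_1^*\|\le R'$, where $R'$ is formed from $\zeta_{t+1}/\sqrt{\eta_t}$. The proof of Theorem 3.1 applies to $R'$ unchanged. ■

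For $T=3$ and $\mathbb E\eta_2^{-p}<\infty$, the additional term is $e^{-N_1\eta_1/8}+O(N_1N_2^{-p})$.

We next show that each polynomial term in Theorem 3.1 is necessary, and so is a restriction on $H$ of the stated order.

**Proposition 3.1.** *Fix $p>1$, $S>0$, the sample sizes and $t\le T-1$. There is $c=c(T,p)>0$ such that each of the following lower bounds on $\mathrm{Prob}\{|\tilde x_1-x_1^*|\ge\epsilon\}$ holds for some problem with scalar decisions satisfying Assumptions 1 and 2:*

*(a) $c\min\{1,S^pN_t^{1-p}M_t^{1-p/2}\}$;*

*(b) $c\min\{1,S^pN_1^{1-p/2}N_t^{-p/2}\}$, if $t\ge2$;*

*(c) $1/64$, if $N_t\le cS^2$.*

*Proof.* Take $\mu=\sigma=1$ and use (3) with $\mathbb E_t\omega=0$ and $\|\omega\|_p=1$. Then $x^*=0$ and Assumption 2 holds. For $v\in V_t$, let $\bar\omega_v$ be the average of $\omega$ over its children. Since $\tilde x\ge0$ and $\Psi_v(\tilde x)\ge0$, we have $2\tilde x_v\ge(\bar\omega_v)_+$ on $V_t$, and

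$$2\tilde x_v\ge\frac{K_s}{N_s}\sum_{c\in\mathrm{ch}(v)}(\tilde x_c-K_s\tilde x_v)_+\qquad(v\in V_s,\ s<t).$$

Consequently,

$$3\tilde x_v\ge\frac{\max_c\tilde x_c}{\sqrt{N_s}}\quad\text{if }K_s=\sqrt{N_s},\qquad3\tilde x_v\ge\frac1{N_s}\sum_c\tilde x_c\quad\text{if }K_s=1.\tag{6}$$

(a) Take all $K_s=\sqrt{N_s}$. By (6), $\tilde x_1\ge3^{-t}M_t^{-1/2}\max_v\bar\omega_v$. Let $b=\max\{1,3^t\epsilon N_t\sqrt{M_t}\}$. Independently of the past, let $\omega$ equal $\pm b$ with probability $b^{-p}/2$ each, and zero otherwise.

With probability at least $\frac12\min\{1,M_tN_tb^{-p}\}$, some node has a nonzero draw. Given the magnitudes of all draws, the first such node has $\bar\omega_v\ge b/N_t$ with probability at least $1/4$. In that event $\tilde x_1\ge\epsilon$.

For the other two parts, let $A$ be an average of variables each distributed as the positive part of the mean of $N_t$ independent fair signs. Hölder's inequality with the fourth moment gives $\mathbb EA\ge1/(2\sqrt{3N_t})$, and $\mathbb EA^2\le1/N_t$. The Paley–Zygmund inequality yields

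$$\mathrm{Prob}\{A\ge1/(8\sqrt{N_t})\}\ge1/64.\tag{7}$$

(b) Take $K_1=\sqrt{N_1}$, all other $K_s=1$, and $b=\max\{1,8\cdot3^t\epsilon\sqrt{N_1N_t}\}$. Let $\xi_2$ be Bernoulli with mean $b^{-p}$, and let $\omega$ be $b\xi_2$ times a fair sign revealed at stage $t+1$. Some second-stage node has $\xi_2=1$ with probability at least $\frac12\min\{1,N_1b^{-p}\}$. Applying (6) to the first such subtree gives $\tilde x_1\ge3^{-t}bA/\sqrt{N_1}$, and (7) applies.

(c) Take all $K_s=1$ and let $\omega$ be a fair sign. Then $\tilde x_1\ge3^{-t}A$, and (7) applies again. ■

The problem in (c) has bounded noise and is Lipschitz with an absolute constant. So, at high confidence, SAA needs on the order of $S^{2(T-1)}$ scenarios even for very regular data.

## 4 Complexity Analysis

We now allow arbitrary sampling methods. An algorithm is given the mappings, the feasible sets and the parameters in the assumptions, but not the law of the process. A *query* specifies a history $\xi_{[t]}$ and returns an independent draw of $\xi_{t+1}$ from its conditional law. Queries may be adaptive and randomized, and other computation is not counted. Our upper bounds query only histories that have already been generated.

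Let $Q(\epsilon,\delta)$ be the least number of queries with which an algorithm can guarantee $\mathrm{Prob}\{\|\hat x_1-x_1^*\|\ge\epsilon\}\le\delta$ for all problems satisfying Assumptions 1 and 2 with the given $T,p,\mu,\sigma$. The following median construction goes back to Nemirovski and Yudin [24].

**Lemma 4.1.** *Let $\delta\le1/4$. If an estimator has error at least $\epsilon/3$ with probability at most $1/4$, then at most $9\ln(1/\delta)$ independent copies yield an estimator whose error is at least $\epsilon$ with probability at most $\delta$.*

*Proof.* Take $\lceil8\ln(1/\delta)\rceil$ copies. By Hoeffding's inequality, with probability at least $1-\delta$ more than half have error below $\epsilon/3$. Return a copy whose distance to more than half of the copies is below $2\epsilon/3$, if there is one. On the event above, such a copy exists, and any such copy has error below $\epsilon$. ■

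### 4.1 Moments at the Solution

For $1<p\le2$, define

$$\alpha_T=q\sum_{j=0}^{T-2}(q/2)^j,\qquad\nu=\min\Big\{T-1,\frac p{2-p}\Big\},$$

with $\nu=T-1$ when $p=2$. The following theorem is our main complexity result.

**Theorem 4.1.** *Let $1<p\le2$, $0<\delta\le1/4$ and $S\ge24\cdot3^\nu$. Then*

$$\frac14\Big(\frac S{8\cdot3^\nu}\Big)^{\alpha_T}\ln\frac1\delta\ \le\ Q(\epsilon,\delta)\ \le\ 18\,(48\cdot2^\nu S)^{\alpha_T}\ln\frac1\delta.$$

*The upper bound is attained by a median of SAA solutions. The lower bound holds already for scalar decisions.*

*Proof.* Normalize $\mu=\sigma=1$. Both bounds use the following identity for a positive sequence $(Z_t)$:

$$Z_1=1,\quad Z_{t+1}=(\Lambda\beta^t)^qZ_t^{q/2}\quad\Longrightarrow\quad Z_T=(\Lambda\beta^{\bar t})^{\alpha_T}.\tag{8}$$

Here $\bar t$ is the mean of $t\in\{1,\dots,T-1\}$ under weights proportional to $(2/q)^t$. Clearly $\bar t\le T-1$. For $q>2$, it is also at most the mean $q/(q-2)=p/(2-p)$ of the untruncated geometric law. Hence $\bar t\le\nu$. We also use the identities $q(p-1)=p$ and $(q/2-1)(p-1)=1-p/2$.

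*Upper bound.* Choose successively

$$N_t=\big\lceil(24\cdot2^tS)^qM_t^{q/2-1}\big\rceil.$$

Then $N_t^{1-p}M_t^{1-p/2}\le(24\cdot2^tS)^{-p}$. Theorem 3.1(i), at accuracy $\epsilon/3$, bounds the failure probability by $2\sum_{t\ge1}(8\cdot2^t)^{-p}\le1/4$.

Moreover $M_{t+1}\le(48\cdot2^tS)^qM_t^{q/2}$, so (8) gives $M_T\le(48\cdot2^\nu S)^{\alpha_T}$. One tree uses $\sum_{t=2}^TM_t\le2M_T$ queries. Lemma 4.1 gives the upper bound.

*Lower bound, Step 1: branching numbers.* Put $\lambda_t=S/(4\cdot3^t)$ and $P_1=1$, and define

$$D_t=\big\lfloor\lambda_t^qP_t^{q/2-1}\big\rfloor,\qquad P_{t+1}=P_tD_t\qquad(t=1,\dots,T-1).$$

We claim that $D_t\ge2$. If $\nu=T-1$, this follows from $\lambda_t\ge6$. Otherwise $\nu=q/(q-2)$, and we show $D_t\ge9^\nu$ by induction. If this holds before stage $t$, then $P_t^{q/2-1}\ge3^{q(t-1)}$, so

$$\lambda_t^qP_t^{q/2-1}\ge(S/12)^q\ge4\cdot9^\nu.$$

This proves the claim. Rounding therefore loses at most a factor of two, and $P_{t+1}\ge(\lambda_t/2)^qP_t^{q/2}$. By (8),

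$$P_T\ge\big(S/(8\cdot3^\nu)\big)^{\alpha_T}.\tag{9}$$

*Step 2: the problems.* Define

$$z_0=z_1=2\epsilon,\qquad z_{s+1}=3z_s-z_{s-1},\qquad y_s=z_{s+1}-z_s.$$

Then $y_0=0$, $z_s+y_{s-1}=y_s$, and $0\le y_s\le2\cdot3^s\epsilon=1/(2\lambda_s)$.

Use (3) with $t=T-1$, $K_s=\sqrt{D_s}$ and $\omega=\xi_T$. For $s\le T-2$, let $\xi_{s+1}$ be uniform on $\{1,\dots,D_s\}$, independently of the past. There are $P_s$ equally likely histories at stage $s\le T-1$.

Under the law $\mathbb P_0$, let $\xi_T=0$. Then $x^*=0$ is a solution with no noise.

For each stage-$(T-1)$ history $i$, define $\mathbb P_i$ by changing only the conditional law at $i$. There, let $\xi_T=D_{T-1}\sqrt{P_{T-1}}\,y_{T-1}$ with probability $1/D_{T-1}$, and $\xi_T=0$ otherwise. All these problems have the same mappings and feasible sets.

*Step 3: the solution under $\mathbb P_i$.* For $s\le T-1$, set $x_s^*=\sqrt{P_s}\,z_s$ if $\xi_{[s]}$ is an initial segment of $i$, and $x_s^*=0$ otherwise. Set $x_T^*=0$. At stage $T$ and at all histories off this branch, (3) gives $\Phi_s(x^*)=0$.

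On the branch, the first two terms of (3) sum to $\sqrt{P_s}(z_s+y_{s-1})=\sqrt{P_s}\,y_s$. Hence

$$\Phi_s(x^*)=\sqrt{P_s}\,y_s(1-D_sI_s).$$

For $s\le T-2$, $I_s$ indicates that the next observation stays on the branch. For $s=T-1$, it indicates that $\xi_T\ne0$. In both cases $I_s$ has conditional mean $1/D_s$. Thus $\mathbb E_s\Phi_s(x^*)=0$, and $x^*$ solves (2) with $x_1^*=2\epsilon$.

The branch has probability $1/P_s$ at stage $s$, and on it $\mathbb E_s|I_s-1/D_s|^p\le2/D_s$. Therefore

$$\mathbb E|\zeta_{s+1}|^p\le2y_s^pD_s^{p-1}P_s^{p/2-1}\le2(y_s\lambda_s)^p\le1.$$

So Assumption 2 holds.

*Step 4: indistinguishability.* Consider a successful algorithm with at most $B$ queries. Let $n_i$ count its queries at history $i$, and let $A$ be the event $|\hat x_1|<\epsilon$. Then $\mathbb P_0(A)\ge1/2$ and $\mathbb P_i(A)\le\delta$ for all $i$.

On runs in which every observed $\xi_T$ is zero, the likelihood ratio of $\mathbb P_i$ to $\mathbb P_0$ is $(1-1/D_{T-1})^{n_i}$. Since $D_{T-1}\ge2$,

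$$\delta\ge\mathbb P_i(A)\ge\mathbb E_{\mathbb P_0}\big[\mathbf 1_Ae^{-2n_i/D_{T-1}}\big].$$

Average over the $P_{T-1}$ histories, and use Jensen's inequality together with $\sum_in_i\le B$. This gives $\delta\ge\frac12e^{-2B/P_T}$. Hence

$$B\ge\frac{P_T}2\ln\frac1{2\delta}\ge\frac{P_T}4\ln\frac1\delta,$$

and (9) completes the proof. ■

**Remark 4.1.** For $p=2$, $\alpha_T=2(T-1)$. For $p<2$,

$$\alpha_T=\frac{2p}{2-p}\left[\Big(\frac p{2(p-1)}\Big)^{T-1}-1\right],$$

and $\nu$ is bounded independently of $T$. Thus, for fixed $S\ge24\cdot3^{p/(2-p)}$, the complexity is doubly exponential in $T$. For example, $p=3/2$ gives the exponents $3$, $7.5$ and $14.25$ for $T=2,3,4$.

### 4.2 Uniform Conditional Bounds

The problems in the last proof have large conditional moments on rare histories, and their Lipschitz moduli grow with $S$. We now examine what is gained from hypotheses of the type used in [5, Assumptions 5–7].

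Under Assumption 1, the last inclusion of (2) has a unique solution $\hat x_T(x_{T-1},\xi_{[T]})$ for each feasible $x_{T-1}$. Finding it requires no queries. In this subsection, $x_T$ always takes this value.

**Assumption 3.** There are $p>1$, $\sigma>0$, $\kappa\in[1,\infty]$ and Borel functions $G_t,L_t$ of $\xi_{[t+1]}$ such that, at every history and for all feasible decisions:

(i) $\|\Phi_t(x)\|\le G_t$ and $\mathbb E_tG_t^p\le\sigma^p$, for $t\le T-1$;

(ii) $\Phi_t$ is Lipschitz in $x_{t+1}$ with modulus $L_t\in[0,\infty]$ and $\mathbb E_tL_t\le\kappa\mu$, for $t\le T-2$.

For $\kappa=\infty$, condition (ii) is void. Let $Q_\kappa(\epsilon,\delta)$ be the query complexity under Assumptions 1 and 3. The functions $G_t,L_t$ are bounds on the known mappings and are given to the algorithm. In the proofs below we normalize $\mu=\sigma=1$.

The first part of the next lemma follows the elimination argument of [5, Section 3].

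**Lemma 4.2.** *Let Assumptions 1 and 3 hold with $\mu=\sigma=1$.*

*(i) For $t<T$, each $\mathcal C_t(\xi_{[t]})$ has diameter at most $2$. There are Borel maps $\hat x_t(a,\xi_{[t]})$, continuous in the feasible previous decision $a$, such that $u_{t-1}=a$ and $u_s=\hat x_s(u_{s-1},\xi_{[s]})$ solve the inclusions of (2) at stages $s\ge t$.*

*(ii) Fix $t<T$, $a$ and $\xi_{[t]}$, and let $u$ be as in (i). Every feasible nonanticipative policy $X$ with $X_{t-1}=a$, possibly randomized, satisfies*

$$\sum_{s=t}^{T-1}\mathbb E\|X_s-u_s\|^2\le\sum_{s=t}^{T-1}\mathbb E\langle\Phi_s(X),X_s-u_s\rangle.\tag{10}$$

*Proof.* Part (i): Proceed backward from stage $T$, where we set $\Psi=\Phi_T$. For $t<T$, put

$$\Psi(a,y)=\mathbb E_t\Phi_t\big(a,y,\hat x_{t+1}(y,\xi_{[t+1]}),\xi_{[t+1]}\big).$$

This mapping has norm at most one and is continuous by dominated convergence.

Apply Assumption 1 to two policies that agree before stage $t$, choose $y$ and $y'$ at stage $t$, and then follow the maps $\hat x_s$. The earlier terms vanish, and the term at stage $T$ is nonpositive. The terms with $t<s<T$ are integrable and have nonpositive conditional expectations, because both policies solve those inclusions. Thus

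$$\langle\Psi(a,y)-\Psi(a,y'),y-y'\rangle\ge\|y-y'\|^2.$$

This gives the diameter bound and a unique solution $\hat x_t$.

At every stage, including $T$, the solutions $y,y'$ for inputs $a,a'$ satisfy $\|y-y'\|\le\|\Psi(a,y)-\Psi(a',y)\|$, which gives continuity. The graph of $\hat x_t$ is the Borel set defined by $y=\mathrm{Proj}_{\mathcal C_t}(y-\Psi(a,y))$, so $\hat x_t$ is Borel.

Part (ii): Apply Assumption 1 to $X$ and $u$, with identical decisions before stage $t$, and drop the nonpositive term at stage $T$. Given $\xi_{[s]}$, the decision $X_s$ is independent of $\xi_{s+1}$. The inclusion for $u_s$ therefore gives $\mathbb E\langle\Phi_s(u),X_s-u_s\rangle\ge0$, and (10) follows. ■

We next define procedures $\mathsf A_t^n(a,h)$ that approximate $\hat x_t(a,h)$ at level $n\ge0$. They combine nested stochastic approximation [9, 10] with randomized telescoping [14, 15], using the step sizes and weights of [25]. The idea is to draw many children, so that rare large values are seen, and to solve only a few of their subproblems accurately.

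Assume $p\le2$. Set $\mathsf A_T^n=\hat x_T$ and $L_{T-1}=0$, and set $\mathsf A_t^0(a,h)=\mathrm{Proj}_{\mathcal C_t(h)}(0)$ for $t<T$. For $t<T$ and $n\ge1$, define

$$c_T=\sqrt{28T},\qquad J=4^n,\qquad N=\lceil2^{(q-2)n}\rceil,\qquad\tau=2^{(q-1)n},\qquad m_n=\min\{\kappa,2^n\},$$

$$A_n=\sum_{j=0}^{n-1}2^{-(q-2)j/2},\qquad w_l=\frac{2^{-(q-2)(n-l)/2}}{A_n},\qquad\beta_l=3c_Tm_n2^{-l}\qquad(1\le l\le n).$$

Note that $\sum_lw_l=1$. For $y\in\mathcal C_t(h)$, generate a vector $Z(y)$ as follows.

1. Query at $h$ and call the extended history $\xi$. If $G_t(\xi)>\tau$, return zero.

2. Otherwise put $b_l=\min\{2G_t(\xi),3c_T2^{-l}L_t(\xi)\}$ and $\pi_l=\min\{1,b_l\beta_l/(Nw_l)\}$. Draw independent Bernoulli variables $I_l$ with means $\pi_l$.

3. Let $Y^l$, $0\le l\le n$, be independent outputs of $\mathsf A_{t+1}^l(y,\xi)$, and put $\varphi_l=\Phi_t(a,y,Y^l,\xi)$. Return
$$Z(y)=\varphi_0+\sum_{l:I_l=1}\frac{\varphi_l-\varphi_{l-1}}{\pi_l}.$$
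Only the $Y^l$ needed in this expression are computed.

The procedure $\mathsf A_t^n(a,h)$ starts at $y_1=\mathrm{Proj}_{\mathcal C_t(h)}(0)$. For $k=1,\dots,J$, it averages $N$ independent copies of $Z(y_k)$ to obtain $g_k$, and sets

$$y_{k+1}=\mathrm{Proj}_{\mathcal C_t(h)}\Big(y_k-\frac2{k+1}g_k\Big).$$

It returns $y_k$ with probability $2k/(J(J+1))$, for $1\le k\le J$.

**Proposition 4.1.** *Let Assumptions 1 and 3 hold with $\mu=\sigma=1$ and $p\le2$. For all feasible inputs and $n\ge0$,*

$$\mathbb E\|\mathsf A_t^n(a,h)-\hat x_t(a,h)\|^2\le c_T^24^{-n}.\tag{11}$$

*For $t<T$ and $n\ge1$, the expected number of queries is at most*

$$2\cdot2^{qn}\big(19c_T^2m_n^2A_n^2\big)^{T-1-t}.\tag{12}$$

*Proof.* We use backward induction on $t$, for all levels at once. Inequality (11) is trivial for $t=T$, and for $n=0$ it follows from the diameter bound. Let $t<T$ and $n\ge1$.

*Bias and variance.* Averaging over the $I_l$ turns $Z(y)$ into $\varphi_n\mathbf 1_{\{G_t\le\tau\}}$. Indeed the sum telescopes, and $\varphi_l=\varphi_{l-1}$ whenever $\pi_l=0$. Hence $\|\mathbb EZ(y)\|\le1$ and

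$$\|\mathbb EZ(y)-\mathbb E\varphi_n\|\le\mathbb E[G_t\mathbf 1_{\{G_t>\tau\}}]\le\tau^{1-p}=2^{-n}.\tag{13}$$

By (11) at stage $t+1$, we have $\mathbb E[\|\varphi_l-\varphi_{l-1}\|^2\mid\xi]\le b_l^2$. Assumption 3 gives $\mathbb Eb_l\le\beta_l$. Whenever $\pi_l>0$,

$$(1/\pi_l-1)b_l^2\le Nw_lb_l/\beta_l.$$

The conditional independence of the $I_l$ therefore yields

$$\mathbb E\|Z(y)\|^2\le\mathbb E[G_t^2\mathbf 1_{\{G_t\le\tau\}}]+N\sum_lw_l\le\tau^{2-p}+N\le2N,$$

where we used $(q-1)(2-p)=q-2$. Consequently $\mathbb E\|g_k\|^2\le3$.

*Accuracy.* For $u\in\mathcal C_t(h)$, nonexpansiveness of the projection gives

$$\langle g_k,y_k-u\rangle-\frac12\|y_k-u\|^2\le\frac{k-1}4\|y_k-u\|^2-\frac{k+1}4\|y_{k+1}-u\|^2+\frac{\|g_k\|^2}{k+1}.$$

Multiply by $2k/(J(J+1))$, sum over $k$, and take expectations. The right side telescopes and is at most $6\cdot4^{-n}$. By (13), the bias contributes at most $2^{-n}\|y_k-u\|\le\frac14\|y_k-u\|^2+4^{-n}$ at step $k$.

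Now let $X_{t-1}=a$ and $X_s=\mathsf A_s^n(X_{s-1},\xi_{[s]})$ for $s\ge t$, with fresh randomness at each stage. We have shown that

$$\mathbb E\langle\Phi_t(X),X_t-u\rangle\le\tfrac34\,\mathbb E\|X_t-u\|^2+7\cdot4^{-n}.\tag{14}$$

The same argument proves (14) at each stage $s$ with $t<s<T$, for all inputs. Apply it conditionally on $(X_{s-1},\xi_{[s]})$ with $u=u_s$, and substitute into (10). We obtain

$$\frac14\sum_{s=t}^{T-1}\mathbb E\|X_s-u_s\|^2\le7T\,4^{-n},$$

which proves (11).

*Cost.* The procedure itself makes $JN\le2\cdot2^{qn}$ queries, which proves (12) for $t=T-1$. For $t<T-1$, put $W=2(19c_T^2m_n^2A_n^2)^{T-2-t}$. Since $m_n$ and $A_n$ are nondecreasing in $n$, a level-$l$ call at stage $t+1$ has expected cost at most $W2^{ql}$ for $l\le n$.

In each iteration, the expected number of selected level-$l$ corrections is at most $N\mathbb E\pi_l\le\beta_l^2/w_l$. Each needs at most two calls. The recursive calls therefore cost at most

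$$4^n\sum_{l=1}^n\frac{\beta_l^2}{w_l}\,2W2^{ql}=18c_T^2m_n^2A_n^2W2^{qn}$$

in expectation. Adding the direct queries gives (12). ■

**Theorem 4.2.** *Let $p>1$, $\kappa\in[1,\infty]$, $0<\delta\le1/4$ and $S\ge2^{T+2}$. Put $m=\min\{\kappa,S\}$. Let $\ell=1$ if $p<2$, and $\ell=\ln S$ if $p\ge2$. There are $c,C>0$, depending only on $T$ and $p$, such that*

$$cS^q\Big(m^{2(T-2)}+\ln\frac1\delta\Big)\le Q_\kappa(\epsilon,\delta)\le CS^q(\ell m)^{2(T-2)}\ln\frac1\delta.$$

*Proof. Upper bound.* If $p>2$, Assumption 3 also holds with exponent $2$, so we may assume $p\le2$. Run $\mathsf A_1^n$ with the least $n$ such that $2^n\ge9c_TS$. By (11), its error is at least $\epsilon/3$ with probability at most $1/9$. Stop the run if it would exceed eight times (12), which happens with probability at most $1/8$. Now apply Lemma 4.1. The bound follows because $m_n\le18c_Tm$, while $A_n\le(1-2^{1-q/2})^{-1}$ for $q>2$ and $A_n=n$ for $q=2$.

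*Lower bound, Step 1: the problems.* Let $F_t$ be the Fibonacci numbers, with $F_0=0$ and $F_1=1$. Since $F_T\le2^{T-2}$, we may set

$$\gamma=4F_T\epsilon\le\frac14,\qquad d=\Big\lfloor\min\Big\{\kappa,\frac1{3\gamma}\Big\}^2\Big\rfloor\ge1,\qquad D=d^{T-2}.$$

Let $\xi_2,\dots,\xi_{T-1}$ be independent and uniform on $\{1,\dots,d\}$. For $t<T$, take $n_t=d^{T-1-t}$ and $\mathcal C_t=[-\gamma/\sqrt{n_t},\gamma/\sqrt{n_t}]^{n_t}$. Let $E_j$ extract the $j$-th of $d$ equal blocks of a vector. Define

$$\Phi_t=x_t-\sqrt d\,E_{\xi_t}x_{t-1}+\sqrt d\,E_{\xi_{t+1}}^\top x_{t+1}\qquad(t\le T-2),$$

$$\Phi_{T-1}=x_{T-1}-\sqrt d\,E_{\xi_{T-1}}x_{T-2}-\xi_T,\qquad\Phi_T=x_T,\qquad\mathcal C_T=\{0\},$$

omitting any term containing $x_0$. The coupling is skew-symmetric, so Assumption 1 holds.

Assign an unknown sign $\theta_i$ to each of the $D$ stage-$(T-1)$ histories $i$. At $i$, let $\xi_T=\pm\frac12\rho^{-1/p}$ with probabilities $\rho(1\pm\theta_i\upsilon)/2$, and $\xi_T=0$ otherwise. Here

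$$(\rho,\upsilon)=\big((4\gamma)^q,\tfrac12\big)\quad\text{if }p\le2,\qquad(\rho,\upsilon)=(1,2\gamma)\quad\text{if }p>2.$$

The conditional mean of $\xi_T$ is $\gamma\theta_i$, and its conditional $L^p$ norm is $1/2$. Assumption 3 holds with $G_{T-1}=2\gamma+|\xi_T|$ and, for $t\le T-2$, with $G_t=(2+\sqrt d)\gamma\le1$ and $L_t=\sqrt d\le\kappa$. The Kullback–Leibler divergence between the two possible laws at $i$ is

$$\rho\upsilon\ln\frac{1+\upsilon}{1-\upsilon}\le4\rho\upsilon^2=(4\gamma)^q.\tag{15}$$

*Step 2: the solution.* Write $i=(i_2,\dots,i_{T-1})$. At history $(i_2,\dots,i_t)$, set coordinate $(i_{t+1},\dots,i_{T-1})$ of $x_t^*$ equal to $z_t/\sqrt{n_t}$, where

$$z_t=(-1)^{T-1-t}\gamma\theta_iF_t/F_T.$$

These decisions are feasible. For $t\le T-2$, the corresponding coordinate of $\mathbb E_t\Phi_t(x^*)$ is $(z_t-z_{t-1}+z_{t+1})/\sqrt{n_t}$. For $t=T-1$, it is $z_{T-1}-z_{T-2}-\gamma\theta_i$. Both vanish by the Fibonacci recursion. Hence $x^*$ is a solution, and

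$$x_1^*=(-1)^T\,4\epsilon\,\theta/\sqrt D.$$

*Step 3: estimating the signs.* We use Assouad's method [26]. Estimate $\theta$ by the coordinate signs of $(-1)^T\hat x_1$. If $\|\hat x_1-x_1^*\|<\epsilon$, fewer than $D/16$ signs are wrong. For a successful algorithm, the expected fraction of wrong signs is therefore at most $5/16$.

Suppose the algorithm uses at most $B$ queries. By the chain rule and (15), flipping $\theta_i$ changes the law of the run by a divergence of at most $(4\gamma)^q$ times the expected number of queries at $i$. Average over $\theta$ and $i$. Pinsker's and Jensen's inequalities show that the expected fraction of wrong signs is at least

$$\frac12\left(1-\sqrt{B(4\gamma)^q/(2D)}\right).$$

It follows that $B\ge\frac9{32}D(4\gamma)^{-q}$.

A successful algorithm also distinguishes $\theta$ from $-\theta$ with both error probabilities at most $\delta$. The Bretagnolle–Huber inequality [26] gives $2\delta\ge\frac12e^{-B(4\gamma)^q}$, that is, $B\ge(4\gamma)^{-q}\ln(1/(4\delta))$. Finally, $\gamma=4F_T/S$ and $d\ge\frac12\min\{\kappa,S/(12F_T)\}^2$. The two lower bounds on $B$ together prove the claim. ■

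**Remark 4.2.** For fixed $T$ and finite $\kappa$, Theorem 4.2 gives the order $S^{p/(p-1)}\ln(1/\delta)$ when $p<2$. For $\kappa=\infty$, $p<2$ and fixed confidence, it gives $S^{q+2(T-2)}$. Thus Assumption 3(i) reduces the exponent from exponential to linear in $T$, and a finite Lipschitz bound makes it independent of $T$.

**Remark 4.3.** Assumptions 1 and 3 imply Assumption 2 with $2\sigma$ in place of $\sigma$. For $p>2$, the lower bound with $\kappa=\infty$ and Theorem 3.1(i) with exponent $2$ therefore show that $Q(\epsilon,1/4)$ has order $S^{2(T-1)}$. Together with Theorem 4.1, this proves that SAA has the minimax order under Assumptions 1 and 2 for every $p>1$, at fixed $T$ and confidence.

**Remark 4.4.** The upper bound of Theorem 4.2 remains valid for a random modulus $\eta>0$ with $\mathbb E_{T-1}\eta\ge\mu$ at every history. In Lemma 4.2, the last stage needs only $\eta>0$. Everywhere else, $\eta$ is integrated against quantities that are determined before $\xi_T$ is drawn.

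## 5 Conclusions

For MSVIs with a constant modulus of strong monotonicity, one moment condition at a solution suffices for SAA tail bounds with sharp polynomial terms. At fixed horizon and confidence, no sampling method has a better order on this class. For $1<p<2$, the complexity is doubly exponential in the number of stages. Uniform conditional bounds on the mappings remove this growth, and a finite Lipschitz bound makes the accuracy exponent independent of the horizon. Theorem 4.2 leaves two gaps: the logarithmic factor for $p\ge2$, and the joint dependence on a large $\kappa$ and a small $\delta$.
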